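\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rf}{\mathbf{r}}
\newcommand{\eps}{\epsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{Strong Vector Fields on Manifolds and the\\ Continuous Limit of Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Perrault-Joncas and Meil\u{a}, a directed graph is sampled from a manifold that carries a vector field, and its Laplacian converges on each smooth function to an advection--diffusion operator. The field is fixed while the bandwidth $\eps$ vanishes, so the graph is nearly symmetric. We let the field have any strength $\lambda$ up to the order $\eps^{-1/2}$, where the asymmetry is as large as the weights. For every smooth field, we prove that the walk and the diffusion differ in operator norm by $O(\lambda^2\eps\sqrt t)$ at times $t\ge1/\lambda$, and we show that this rate is attained. For a sampled graph, the statistical error does not grow with $\lambda$. When $\lambda\to\infty$ and the field is hyperbolic, the rescaled eigenvalues of the graph converge to the Pollicott--Ruelle resonances of the field.
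\end{abstract}

\section{Motivation}

Spectral methods for undirected graphs are justified by the convergence of the graph Laplacian to a differential operator \cite{CL}. Perrault-Joncas and Meil\u{a} \cite{PM} carried this point of view over to directed graphs. They attribute the asymmetry of the weights to a vector field on the manifold. Their main theorem expands the kernel operator to first order in the bandwidth $\eps$, and identifies the limit as a diffusion advected by the field.

That theorem concerns one step of the walk, applied to one smooth function. It also keeps the field fixed, which forces the weights $A_{ij}$ and $A_{ji}$ to agree up to a relative error of order $\sqrt\eps$. In citation, traffic or career data, the two weights often differ by a constant factor. To describe such graphs, the field has to be multiplied by a strength $\lambda$ that grows as $\eps\to0$.

Related and later results either keep $\lambda$ fixed \cite{THJ,BS,HSJ}, or admit strong fields but follow the walk for a single step \cite{DBK} or for a bounded time along the flow \cite{YCO}. The obstacle to going further is the flow itself. In the time the walk needs to diffuse across the manifold, the flow can magnify an error by $e^{C\lambda}$.

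We show that this magnification does not harm the approximation, whatever the field, and we determine the exact range of strengths in which the limit of \cite{PM} is valid. Section \ref{sec:model} sets up the model. Section \ref{sec:limit} states the main theorem and identifies the limit of the spectrum. Section \ref{sec:sample} transfers both results to the sampled graph, and Section \ref{sec:example} shows that the rate is sharp. Earlier work is discussed in Section \ref{sec:discussion}. The remaining proofs are in the Appendix.

\section{Model and Problem Definition}\label{sec:model}

Let $\M\subset\RR^\ell$ be a smooth, closed, connected manifold of dimension $d$, and let $p=e^{-U}$ be a smooth positive probability density on it. The nodes $X_1,\dots,X_n$ are drawn independently from $p$, and the edge from $i$ to $j$ has weight $A_{ij}=k(X_i,X_j)$. We write $h=\sqrt\eps$ for the length scale of the kernel $k$.

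\subsection{The kernel}

The field strength $\lambda$ and the \emph{relative asymmetry} $\mu$ satisfy
\[
\lambda\ge1,\qquad \mu=\lambda\sqrt\eps\le\mu_0,
\]
where $\mu_0$ is any fixed constant. We take
\begin{equation}\label{eq:kernel}
k(x,y)=h^{-d}\,(\kappa^++\mu\kappa^-)\Big(x,y,\frac{y-x}{h}\Big)
\end{equation}
and assume the following.
\begin{enumerate}
\item The functions $\kappa^\pm(x,y,v)$ are smooth on $\M\times\M\times\RR^\ell$. They and all their derivatives decay faster than any power of $\|v\|$.
\item $\kappa^+$ is even in $v$ and $\kappa^-$ is odd in $v$.
\item $k\ge0$, and $\kappa^+(x,x,0)$ is bounded below by a positive constant.
\end{enumerate}
Constants $c,C$ depend only on $\M$, $p$, $\mu_0$ and the bounds in these assumptions, and $\eps$ is always sufficiently small in terms of the same data. Within these bounds, $\kappa^\pm$ may depend on $\eps$ and $\lambda$.

The leading example is the kernel of \cite{PM} with its field multiplied by $\lambda$:
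\begin{equation}\label{eq:PM}
k(x,y)=\eps^{-d/2}F\big(\|y-x\|^2/\eps\big)\Big(1+\frac\lambda2\,\rf(x,y)\cdot(y-x)\Big),\qquad \rf(x,y)=\rf(y,x).
\end{equation}
For a compactly supported profile $F$, the requirement $k\ge0$ allows $\lambda$ up to a multiple of $\eps^{-1/2}$. The shifted profiles $F(\|v-\mu b(x)\|^2)$ used in \cite{YCO} also have the form \eqref{eq:kernel}, as one sees by splitting them into even and odd parts.

\subsection{From the kernel to its diffusion}

Put $Kf(x)=\int_\M k(x,y)f(y)\,dy$. For a renormalization parameter $\alpha\in[0,1]$, the transport operator and its generator are
\[
Tf=\frac{K(w_\eps f)}{Kw_\eps},\qquad w_\eps=\frac{p}{(Kp)^\alpha},\qquad L=\frac{T-I}{\eps}.
\]
Thus $e^{tL}$ is the transition operator of a walk that takes steps of law $T$ at rate $1/\eps$. The candidate limit comes from a routine extension of the expansion in \cite{PM}.

\begin{proposition}\label{prop:exp}
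Let $m(x)=\int_{T_x\M}\kappa^+(x,x,v)\,dv$. For every $N\ge1$,
\begin{equation}\label{eq:exp}
Kf=mf+\sum_{j=1}^{N-1}\eps^j(D_{2j}+\lambda D_{2j-1})f+\eps^N(R_{2N}+\lambda R_{2N-1})f .
\end{equation}
Here $D_j$ is a differential operator of order at most $j$, with coefficients bounded in $C^\infty$. The remainders satisfy $\|R_jf\|_{C^l}\le C_{j,l}\|f\|_{C^{j+l}}$ and $\|R_j^*f\|_{L^1}\le C_j\|f\|_{W^{j,1}}$.
\end{proposition}

With $w=p^{1-\alpha}m^{-\alpha}$, define
\begin{equation}\label{eq:LL}
\LL=\LL_0+\lambda V,\qquad \LL_0f=\frac{D_2(wf)-fD_2w}{mw},\qquad V(x)=\frac1{m(x)}\int_{T_x\M}v\,\kappa^-(x,x,v)\,dv .
\end{equation}
The operator $\LL_0$ is uniformly elliptic. The vector field $V$ acts on functions by differentiation, and we denote its flow by $\varphi_t$.

For the kernel \eqref{eq:PM}, let $m_0=\int_{\RR^d}F(\|v\|^2)dv$ and $m_2=\int_{\RR^d}v_1^2F(\|v\|^2)dv$, and let $\rf$ be the tangential part of $\rf(x,x)$. Then $D_2$ is $\frac{m_2}2\Delta$ plus a function \cite{CL}. The operator $D_1$ comes from an antisymmetric kernel, so it is skew-adjoint, and this determines its constant term:
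\begin{equation}\label{eq:PMlimit}
D_1=\frac{m_2}2\Big(\rf\cdot\nabla+\frac12\dv\rf\Big),\qquad
\LL=c_0\big(\Delta-2(1-\alpha)\nabla U\cdot\nabla+\lambda\,\rf\cdot\nabla\big),\qquad c_0=\frac{m_2}{2m_0}.
\end{equation}
Theorem 1 of \cite{PM} is the first-order term of \eqref{eq:exp} for $\lambda=1$. It gives $Lf\to\LL f$ for each fixed $f$. We ask for which strengths and which times $\LL$ describes the walk, and what becomes of the spectrum.

\section{Continuous Limit at Every Field Strength}\label{sec:limit}

Operator norms are taken on bounded functions with the supremum norm, unless we say otherwise. For a difference of transition operators, this norm is twice the largest total variation distance over all starting points.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, for all $1\le\lambda\le\mu_0\eps^{-1/2}$ and all $t>0$,
\begin{equation}\label{eq:main}
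\big\|e^{tL}-e^{t\LL}\big\|\le C\eps\Big(\frac1t+\frac{\lambda}{\sqrt t}+\lambda^2\sqrt t\Big).
\end{equation}
In particular, the error is at most $C\lambda^2\eps\sqrt t$ for $t\ge1/\lambda$.

In every dimension $d\ge2$ there is a model with kernel \eqref{eq:PM} and $\mu_0=1$ for which the error is at least $c\lambda^2\eps\sqrt t$ whenever $C/\lambda\le t\le c$.
\end{theorem}

Since $\lambda^2\eps=\mu^2$, we obtain the range of validity of the continuous limit.

\begin{corollary}
If the relative asymmetry $\mu$ tends to $0$, however slowly, then $\|e^{tL}-e^{t\LL}\|\to0$ for each fixed $t>0$. In the model just mentioned, the condition $\mu\to0$ is also necessary. If $\mu$ is of order one, the error still tends to $0$ whenever the mean number of steps $t/\eps$ tends to infinity and is $o(1/\eps)$.
\end{corollary}

Nothing is assumed about the dynamics of $V$. The flow may be compressible or chaotic, and it may have sinks and degenerate zeros.

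The origin of the last term in \eqref{eq:main} deserves a comment. The flow distorts space by a bounded factor in time $1/\lambda$, and in that time diffusion smooths at the scale $\lambda^{-1/2}$. The walk and the diffusion separate by $\lambda^{3/2}\eps$ over each such interval. Adding up the $\lambda t$ intervals would give $\lambda^{5/2}\eps t$, which is useless beyond $\lambda=\eps^{-2/5}$. However, an error matters only in proportion to the gradient of the solution at the current position of the walk. The time integral of the square of this gradient is essentially the quadratic variation of a bounded martingale. The errors therefore add in squares. Lemma \ref{lem:stab} makes this precise.

\subsection{Continuous limit of the spectrum}

For fixed $\lambda$ and $\kappa^\pm$, the Laplace transform of \eqref{eq:main} gives norm convergence of resolvents, so the eigenvalues of $L$ converge to those of $\LL$. When $\lambda\to\infty$, the formal limit of $L/\lambda$ is the first-order operator $V$. Its spectrum on $L^2$ is in general not discrete, and the eigenvalues of $L/\lambda$ converge to a different set.

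Let $E^s_x$ and $E^u_x$ be the spaces of vectors $v\in T_x\M$ such that $d\varphi_t\,v\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively. We call $V$ \emph{hyperbolic} if
\begin{equation}\label{eq:hyp}
T_x\M=\RR V(x)+E^s_x+E^u_x\qquad\text{for all }x\in\M .
\end{equation}
The sum need not be direct, and $V$ may vanish. Condition \eqref{eq:hyp} holds for Axiom A fields with strong transversality. These include the Anosov fields and the Morse--Smale fields, and the latter are open and dense on every orientable surface \cite{Pe}.

For such a field, the resolvent $f\mapsto\int_0^\infty e^{-zt}f\circ\varphi_t\,dt$ continues meromorphically to all $z\in\mathbb C$, as a map from smooth functions to distributions. This is known \cite{FS,DR1,Me}, and it also follows from Appendix \ref{app:spec}. The poles are the \emph{Pollicott--Ruelle resonances} of $V$. The multiplicity of a resonance is the rank of the residue.

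\begin{theorem}\label{thm:spec}
Let $\kappa^\pm$ be fixed and let $V$ be hyperbolic. Let $\eps\to0$ and $\lambda\to\infty$ in any manner with $\lambda\sqrt\eps\le\mu_0$. Let $\Omega\subset\mathbb C$ be a disc with no resonance on its boundary. Then eventually the number of eigenvalues of $L/\lambda$ in $\Omega$, counted with algebraic multiplicity, equals the number of resonances in $\Omega$, counted with multiplicity.
\end{theorem}

So the leading spectrum of a strongly directed kernel depends on the flow alone. The sampling density and the renormalization both disappear from the limit.

Some hypothesis on the flow is needed. Take \eqref{eq:PM} with $\rf=\partial_1$ on the flat two-dimensional torus, and a uniform density. Every function $e^{ijx_2}$ is then an eigenfunction of $L/\lambda$ with eigenvalue $O(j^2/\lambda)$, so unboundedly many eigenvalues approach $0$.

\section{Recovery from a sampled graph}\label{sec:sample}

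The matrices corresponding to $T$ and $L$ are
\[
P_{ij}=\frac{A_{ij}d_j^{-\alpha}}{\sum_lA_{il}d_l^{-\alpha}},\qquad d_j=\frac1n\sum_lA_{jl},\qquad L_n=\frac{P-I}{\eps}.
\]
For $\alpha=1$, $P$ is the matrix $H^{(1)}_{aa}$ in the algorithm of \cite{PM}. Let $H_t(x,y)$ be the transition density of $H_t=e^{t\LL}$.

\begin{theorem}\label{thm:sample}
Suppose that $n\eps^{d/2}\ge C\log n$.

(a) With probability at least $1-n^{-2}$, for all $t\ge1/\lambda$,
\[
\max_i\sum_j\Big|(e^{tL_n})_{ij}-\frac{H_t(X_i,X_j)}{np(X_j)}\Big|
\le C\Big(\lambda^2\eps+\sqrt{\frac{\log n}{n\eps^{d/2+1}}}\,\Big)\sqrt t+C\sqrt{\lambda\eps}.
\]

(b) In the setting of Theorem \ref{thm:spec} there is an exponent $N$, depending on $\Omega$ and the model, with the following property. If $n\ge\eps^{-N}$, then the conclusion of Theorem \ref{thm:spec} holds for $L_n/\lambda$ with probability tending to one.
\end{theorem}

The statistical term in (a) does not contain $\lambda$. The condition $n\eps^{d/2+1}/\log n\to\infty$ is the usual one for a single step and a single test function \cite{THJ,YCO,DBK}. Part (a) shows that it suffices for the whole transition matrix, at every strength $\lambda=o(\eps^{-1/2})$.

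\section{An example attaining the rate}\label{sec:example}

We now prove the lower bound in Theorem \ref{thm:main}. Let $\M=(S^1)^d\subset\RR^{2d}$, with angles $x_1,\dots,x_d$, uniform density and $\alpha=0$. In \eqref{eq:PM}, take a smooth $F\ge0$ supported in $[0,1]$ with $F(0)>0$, and
\[
\rf(x)=\partial_1-\sin x_2\,\partial_2,\qquad \rf(x,y)=\tfrac12\big(\rf(x)+\rf(y)\big).
\]
Then $k\ge0$ for $\mu\le1$. The flow circulates along the attracting set $x_2=0$, and we show that the walk runs slightly ahead of the diffusion.

By \eqref{eq:exp} and \eqref{eq:PMlimit}, $K1/m_0=1-\frac{c_0}2\lambda\eps\cos x_2+O(\eps)$. Since $Lf=(Kf-fK1)/(\eps K1)$, it follows that
\begin{equation}\label{eq:bias}
(L-\LL)f=\tfrac12c_0^2\lambda^2\eps\cos x_2\;\rf\cdot\nabla f+O\big(\lambda\eps\|f\|_{C^3}+\eps\|f\|_{C^4}\big).
\end{equation}
Let $t$ be small and $\lambda t$ large, and put $j=\lfloor(100c_0t)^{-1/2}\rfloor$, so that $1\le j^2\le\lambda$. The function
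\[
u_s(x)=e^{-c_0j^2(t-s)}\sin\big(j(x_1-c_0\lambda s)\big)
\]
solves $(\partial_s+\LL)u=0$. If $Y$ is the walk started at $0$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
(e^{tL}-e^{t\LL})u_t(0)=\int_0^t\EE\,(L-\LL)u_s(Y_s)\,ds .
\end{equation}

Consider the functions $a_s=\cos(j(x_1-c_0\lambda s))$ and $b=\cos x_2$ under the diffusion started at $0$, at a time $s\le t$. The mean of $a_s$ is $e^{-c_0j^2s}\ge0.99$. The process $|x_2|$ is a reflected diffusion on $[0,\pi]$ started at the left endpoint. It is therefore stochastically smaller than its stationary law, whose density is proportional to $e^{\lambda\cos x_2}$. So the mean of $b$ is also at least $0.99$, because $\lambda$ is large.

By the estimate \eqref{eq:smooth} of the Appendix, both means change by at most $C\sqrt t$ when the diffusion is replaced by $Y$. Hence both remain above $0.9$. As $a_sb\ge a_s+b-1$, we get $\EE\,(a_sb)(Y_s)\ge0.8$. Inserting \eqref{eq:bias} into \eqref{eq:dynkin},
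\[
\|e^{tL}-e^{t\LL}\|\ge c\lambda^2\eps jt-C(\lambda\eps j^3+\eps j^4)t\ge c'\lambda^2\eps\sqrt t,
\]
because $j^2/\lambda\le C/(\lambda t)$ is small. \qed

\section{Discussion}\label{sec:discussion}

The expansion of \cite{PM} builds on that of Coifman and Lafon \cite{CL}. Ting, Huang and Jordan \cite{THJ} and Berry and Sauer \cite{BS} treat broad classes of kernels, and Hashimoto, Sun and Jaakkola \cite{HSJ} prove weak convergence of the walk on unweighted directed graphs. In all of these, drift and diffusion have the same order, which is the case of bounded $\lambda$.

The two closest works admit strong fields. Yuan, Calder and Osting \cite{YCO} obtain uniform error bounds for PageRank on the flat torus. The constants in their second-order limit depend on the strength of the diffusion. Their first-order limit requires teleportation to dominate the derivative of the field, so it sees times $t$ of order $1/\lambda$. Debaussart-Joniec, Blanchard and Kalogeratos \cite{DBK} expand Finsler kernels, for which $\mu$ is of order one. They prove that the symmetric and antisymmetric parts converge on each fixed $C^3$ function, and they leave spectral properties for future work. Their kernels need not be smooth on the diagonal, and ours must be. Compared with these works, Theorem \ref{thm:main} holds in operator norm, is uniform in $\lambda$, reaches the diffusive time scale, and is sharp.

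Total variation estimates for Markov chain approximations of a fixed diffusion go back at least to Bally and Talay \cite{BT}. Konakov, Mammen and Woerner \cite{KMW} use likelihood ratios to show that such errors can add in squares, for chains with bounded coefficients observed at widely spaced times. Our proof instead evaluates Bernstein's classical auxiliary functions along the walk. The doubling of time in Appendix \ref{app:main} is a simple form of the renormalization used in \cite{BK}.

Theorem \ref{thm:spec} is inspired by Dyatlov and Zworski \cite{DZ}, who proved that the eigenvalues of $V+\nu\Delta$ converge to the resonances as $\nu\to0$ for Anosov fields. Dang and Rivi\`ere \cite{DR2} treat gradient fields in the same limit. Theorem \ref{thm:main} does not transfer these results to $L$, because the eigenvalues of such non-normal operators can be very sensitive to perturbations that are small in norm. We therefore work directly with the nonlocal operator. The anisotropic spaces we use are those of Faure, Roy and Sj\"ostrand \cite{FRS,FS}. Escape functions beyond the Anosov case appear in \cite{DR1,Me}. We give a short construction based on the bounded orbit argument of Sacker and Sell \cite{SS} and Ma\~n\'e \cite{Ma}.

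Three limitations remain. Theorem \ref{thm:main} concerns the walk in continuous time, and we make no claim about the powers of $T$. We have not tried to optimize the sample sizes in Theorem \ref{thm:sample}. For strong fields that are not hyperbolic, we do not describe the spectrum.

\appendix

\section{Proof of the expansion \eqref{eq:exp}}\label{app:exp}

Let $Z_1,\dots,Z_\ell$ be the tangential projections of the coordinate vector fields of $\RR^\ell$. We write $|\nabla^jf|^2=\sum_{|I|=j}|Z^If|^2$, the sum running over words $I$ of length $j$, and $\langle v\rangle=(1+\|v\|^2)^{1/2}$.

Let $\kappa$ be $\kappa^+$ or $\kappa^-$, regarded as fixed. Away from the diagonal, the kernel $h^{-d}\kappa(x,y,(y-x)/h)$ and its derivatives are $O(h^N)$ for every $N$. So we may cut $\kappa$ off to a small neighbourhood of the diagonal. With $y=\exp_x(hv)$ and $J$ the Jacobian of $\exp_x$, the operator becomes
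\[
\int_{T_x\M}\kappa\Big(x,y,\frac{y-x}h\Big)f(y)\,J(x,hv)\,dv .
\]
The integrand is smooth in $h\in[-1,1]$, and $\|y-x\|\ge c\|hv\|$ on its support. Its $j$-th derivative in $h$ is therefore at most $C\langle v\rangle^{-d-1}\sum_{i\le j}|\nabla^if|(\exp_xhv)$. The substitution $(h,v)\mapsto(-h,-v)$ shows that the integral is even in $h$ for $\kappa^+$ and odd in $h$ for $\kappa^-$. Taylor's formula in $h$ now gives \eqref{eq:exp}. Differentiating in $x$, in a local frame, gives the $C^l$ bounds.

The geodesic flow preserves $dx\,dv$, so the same estimate gives $\|R_jf\|_{L^1}\le C\|f\|_{W^{j,1}}$. The transposed kernel has the same form, and by uniqueness of Taylor coefficients its remainders are the $R_j^*$. This proves Proposition \ref{prop:exp}. \qed

\medskip
We record some consequences. By assumption 3, $k\ge ch^{-d}$ when $\|y-x\|\le ch$. The zeroth and second moments of $k$ then show that $m\ge c$ and that $\LL_0$ is uniformly elliptic. By \eqref{eq:exp},
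\[
w_\eps=w+O(\lambda\eps),\qquad Kw_\eps=mw+O(\lambda\eps)\qquad\text{in }C^\infty,
\]
and $\lambda\eps\le\mu_0h$ is small. Hence the kernel $T(x,y)$ of $T$ again has the form \eqref{eq:kernel}. Expanding $T1$ and $T^*1$, which have the same leading term, gives
\begin{equation}\label{eq:Tstar}
T^*1=1+O(\lambda\eps).
\end{equation}

Put $E=L-\LL$, and insert \eqref{eq:exp} into $Lf=(K(w_\eps f)-fKw_\eps)/(\eps Kw_\eps)$. With $N=2$ we obtain
\begin{equation}\label{eq:Ecrude}
\begin{aligned}
\|Ef\|_\infty&\le C\eps\big(\|f\|_{C^4}+\lambda\|f\|_{C^3}+\lambda^2\|f\|_{C^1}\big),\\
\|E^*f\|_{L^1}&\le C\eps\big(\|f\|_{W^{4,1}}+\lambda\|f\|_{W^{3,1}}+\lambda^2\|f\|_{W^{1,1}}\big).
\end{aligned}
\end{equation}
With $N=3$ we obtain
\[
Ef=\eps(\lambda^2E_1+\lambda E_3+E_4)f+O\big(\eps^2\|f\|_{C^6}+\lambda\eps^2\|f\|_{C^5}\big),
\]
where $E_j$ is a differential operator of order at most $j$, with bounded coefficients and no constant term. Define a pointwise quantity and a norm, both adapted to the scale $\lambda^{-1/2}$:
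\[
[f]_N(x)=\sum_{j=1}^N\lambda^{(1-j)/2}|\nabla^jf|(x),\qquad \|f\|_{N,\lambda}=\sum_{j=0}^N\lambda^{-j/2}\|\nabla^jf\|_\infty .
\]
With $\beta=\lambda^2\eps$, the last expansion yields the pointwise bound
\begin{equation}\label{eq:Efine}
|Ef|\le C\beta\,[f]_5+C\beta^2\|f\|_{6,\lambda}.
\end{equation}

\section{Proof of the operator norm bound \eqref{eq:main}}\label{app:main}

The first lemma handles long times and smooth data.

\begin{lemma}\label{lem:stab}
Let $\tilde L$ generate a Markov jump process on $\M$ with bounded rates. Suppose that for some $b>0$ and all smooth $f$,
\[
|(\tilde L-\LL)f|\le b\,[f]_5+b^2\|f\|_{6,\lambda}\qquad\text{pointwise.}
\]
Then $\|e^{t\tilde L}f-H_tf\|_\infty\le Cb\sqrt t\,\|f\|_{14,\lambda}$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume that $f$ is real, $\|f\|_{14,\lambda}=1$ and $b^2t\le1$. Put $u_s=H_{t-s}f$, so that $(\partial_s+\LL)u=0$. For a word $I$ of length $j\ge1$, the commutator $[\LL,Z^I]$ has no constant term, and
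\[
|[\LL,Z^I]u|\le C|\nabla^{j+1}u|+C\lambda\sum_{i=1}^j|\nabla^iu| .
\]
By ellipticity and Young's inequality,
\[
(\partial_s+\LL)|\nabla^ju|^2\ge c|\nabla^{j+1}u|^2-C\lambda\sum_{i=1}^j|\nabla^iu|^2 .
\]
This also holds for $j=0$, where the sum is empty. For $N\le15$, set $\Phi_N=\sum_{j=0}^{N-1}(\theta/\lambda)^j|\nabla^ju|^2$. If the constant $\theta>0$ is small, each negative term is absorbed by the positive term of index $i-1$. Thus
\begin{equation}\label{eq:bern}
(\partial_s+\LL)\Phi_N\ge c\,[u]_N^2 .
\end{equation}
The maximum principle for $\Phi_{15}$ gives $\|u_s\|_{14,\lambda}\le C$ for all $s\le t$.

Let $Y$ be the jump process started at any point $x$, and let
\[
I_N=\int_0^t\EE\,[u_s]_N^2(Y_s)\,ds .
\]
The last bound gives $I_N\le C\lambda t$ for $N\le14$. We claim that $I_5\le C$. This is clear if $\lambda t\le1$. So assume $\lambda t>1$, in which case $\gamma=b\lambda^{-1/2}\le1$.

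For $N\le9$, the Leibniz rule gives
\[
\|\Phi_N\|_{6,\lambda}\le C,\qquad [\Phi_N]_5\le C[u]_5+C\lambda^{-1/2}[u]_{N+4}^2 .
\]
The linear term comes from the derivatives of $u^2$ in which one factor is not differentiated. Apply Dynkin's formula to the bounded function $\Phi_N$ along $Y$. By \eqref{eq:bern}, the hypothesis and the Cauchy--Schwarz inequality,
\[
I_N\le C\big(1+b\sqrt{tI_5}+\gamma I_{N+4}+b^2t\big)\le C\big(1+\sqrt{I_5}+\gamma I_{N+4}\big).
\]
Using this for $N=5$ and $N=9$ gives $I_5\le C(1+\sqrt{I_5}+\gamma^2I_{13})$. Since $\gamma^2I_{13}\le Cb^2t\le C$, the claim follows.

Finally, Dynkin's formula for $u$ itself gives
\[
|e^{t\tilde L}f(x)-H_tf(x)|\le\int_0^t\EE\,|(\tilde L-\LL)u_s|(Y_s)\,ds\le b\sqrt{tI_5}+Cb^2t\le Cb\sqrt t. \qedhere
\]
\end{proof}

Write $W_t=e^{tL}-H_t$. By \eqref{eq:Efine} and the lemma,
\begin{equation}\label{eq:smooth}
\|W_tf\|_\infty\le C\beta\sqrt t\,\|f\|_{14,\lambda}.
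\end{equation}

For rough data we use the classical Gaussian estimates \cite[Chapter 9]{Fr}. For a uniformly parabolic equation whose coefficients have bounded derivatives, they state that over bounded times the $j$-th spatial derivatives of the fundamental solution, in either variable, are at most $C_jt^{-(d+j)/2}e^{-c\dist^2/t}$.

Write $H_tf=\tilde u_t\circ\varphi_{\lambda t}$. Then $\tilde u$ solves the parabolic equation whose operator at time $t$ is $\LL_0$ transported by $\varphi_{\lambda t}$. Multiply time and the metric by $\lambda$. For $t\le2/\lambda$, the coefficients and the geometry are then bounded with all their derivatives, uniformly in $\lambda$. Scaling back,
\begin{equation}\label{eq:gauss}
|\nabla_x^jH_t(x,y)|+|\nabla_y^jH_t(x,y)|\le C_jt^{-(d+j)/2}e^{-c\dist(\varphi_{\lambda t}x,\,y)^2/t},\qquad 0<t\le2/\lambda .
\end{equation}

\begin{lemma}\label{lem:short}
For $0<t\le1/\lambda$ we have $\|W_t\|\le C\delta(t)$, where $\delta(t)=\eps/t+\mu\sqrt{\eps/t}$.
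\end{lemma}

\begin{proof}
We first show that for every sufficiently large constant $J$, and all $\eps$ small in terms of $J$,
\begin{equation}\label{eq:start}
\|W_{s\eps}\|\le1/10\qquad\text{for }J\le s\le2J .
\end{equation}
By compactness, it suffices to consider sequences $\eps\to0$ along which $s$, $\mu$, $\kappa^\pm$ and the starting point $x$ converge. Use normal coordinates at $x$, divided by $h$.

The law of the walk at time $s\eps$ converges in total variation to the compound Poisson law with intensity $s\varrho$, where $\varrho(v)=(\kappa^++\mu\kappa^-)(x,x,v)/m(x)$. The law of the diffusion converges weakly to the Gaussian with the same mean $s\int v\varrho$ and covariance $s\int vv^T\varrho$. By \eqref{eq:gauss}, this convergence also holds in total variation.

The possible densities $\varrho$ form a bounded set of Schwartz functions and are bounded below near $0$. So $|\hat\varrho(\xi)|\le1-c\min(1,|\xi|^2)$. Centre the compound Poisson variable, divide it by $\sqrt s$, and discard its atom of mass $e^{-s}$. The Fourier transform of the rest is at most $e^{-c|\xi|^2}+e^{-s}$ for $|\xi|\le\sqrt s$, and at most $se^{-cs}|\hat\varrho(\xi/\sqrt s)|$ otherwise. By Taylor's formula, it approaches the Fourier transform of the Gaussian in $L^1$ as $s\to\infty$, uniformly in $\varrho$. The densities therefore approach each other uniformly, and hence in $L^1$. This proves \eqref{eq:start}.

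Next, \eqref{eq:Ecrude} and \eqref{eq:gauss} give
\[
\|EH_s\|+\|H_sE\|\le C\eps(s^{-2}+\lambda s^{-3/2})=C\delta(s)/s,\qquad s\le2/\lambda .
\]
Duhamel's formula has the two forms
\[
W_t=\int_0^te^{(t-s)L}EH_s\,ds=\int_0^tH_{t-s}Ee^{sL}\,ds .
\]
They show that $\|W_tH_t\|+\|H_tW_t\|\le C_1\delta(t)$ for $t\le1/\lambda$. Since $W_{2t}=W_tH_t+H_tW_t+W_t^2$,
\[
\|W_{2t}\|\le C_1\delta(t)+\|W_t\|^2 .
\]
Take $J$ so large that also $C_1\delta(t)\le1/20$ for $t\ge J\eps$. Starting from \eqref{eq:start}, induction gives $\|W_t\|\le1/10$ on $[J\eps,1/\lambda]$. As $\delta(2t)\ge\delta(t)/2$, the ratio $r(t)=\|W_t\|/\delta(t)$ then satisfies $r(2t)\le2C_1+r(t)/5$ there. For $t\le2J\eps$ we have $r(t)\le4J$, because $\|W_t\|\le2$. Hence $r$ is bounded.
\end{proof}

Lemma \ref{lem:short} proves \eqref{eq:main} for $t\le\tau:=1/\lambda$. For $t>\tau$, write
\[
W_t=e^{(t-\tau)L}W_\tau+W_{t-\tau}H_\tau .
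\]
The first term has norm at most $C\lambda^{3/2}\eps\le C\beta\sqrt t$. By \eqref{eq:gauss}, $\|H_\tau f\|_{14,\lambda}\le C\|f\|_\infty$, so \eqref{eq:smooth} bounds the second term by $C\beta\sqrt t$. Together with Section \ref{sec:example}, this proves Theorem \ref{thm:main}. \qed

\section{Proof of the convergence of the spectrum}\label{app:spec}

\subsection*{An escape function}

Let $\tilde\varphi_t(x,\xi)=(\varphi_tx,(d\varphi_t)^{-T}\xi)$ be the lift of the flow to $T^*\M$, and let $X$ be its generator. The function $q(x,\xi)=\xi(V(x))$ is conserved. For $\rho=(x,\xi)$ we write $|\rho|=|\xi|$. The lift induces a flow $\bar\varphi_t$ on the unit cosphere bundle $S^*\M$. Functions on $S^*\M$ are regarded as homogeneous of degree $0$ in $\xi$.

\begin{lemma}\label{lem:escape}
If $V$ is hyperbolic, there are smooth functions $g_0,g_1$ on $S^*\M$ such that $G=g_1\log|\xi|+g_0$ satisfies $XG\ge1-Cq^2/|\xi|^2$ for $|\xi|\ge1$.
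\end{lemma}

\begin{proof}
The pairing of vectors and covectors is conserved, so a covector with bounded orbit annihilates $E^s_x$ and $E^u_x$. By \eqref{eq:hyp}, every nonzero covector with $q=0$ has an unbounded orbit. By compactness, there are $t_0$ and $C_2$ such that for all $\rho$,
\begin{equation}\label{eq:half}
|\rho|\le\tfrac12\max_{|t|\le t_0}|\tilde\varphi_t\rho|+C_2|q(\rho)| .
\end{equation}
Put $\psi(t)=|\tilde\varphi_t\rho|$ and define $c$ by $e^{ct_0}=2$. We claim that for $t_1\le t\le t_2$,
\begin{equation}\label{eq:dich}
\psi(t)\le C_3\big(e^{-c(t-t_1)}\psi(t_1)+e^{-c(t_2-t)}\psi(t_2)\big)+2C_2|q(\rho)| .
\end{equation}
For $C_3$ large, this holds within $t_0$ of the endpoints. At any other $t$, \eqref{eq:half} shows that the left side minus the right side is at most half the maximum of that difference over $[t_1,t_2]$. So the maximum is not positive.

Let $\Sigma=S^*\M\cap\{q=0\}$, and let $\Gamma_\pm$ be the set of $\rho\in\Sigma$ whose orbit is bounded as $t\to\mp\infty$. Sending one endpoint in \eqref{eq:dich} to infinity gives
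\begin{equation}\label{eq:decay}
|\tilde\varphi_{\mp t}\rho|\le C_3e^{-ct}\qquad(\rho\in\Gamma_\pm,\ t\ge0).
\end{equation}
Thus $\Gamma_+$ and $\Gamma_-$ are compact, disjoint and invariant under $\bar\varphi_t$.

For large $t_*$, the open set $O=\{\rho\in S^*\M:C_3|\tilde\varphi_{-t_*}\rho|+2C_2|q(\rho)|<1/2\}$ contains $\Gamma_+$. For $\rho\in O$, \eqref{eq:dich} gives
\[
\psi(t)\le\tfrac12+C_3e^{-c(s-t)}\psi(s),\qquad 0\le t\le s .
\]
Taking $t=0$ shows that $\psi(s)\ge e^{cs}/(2C_3)$, so $O$ misses $\Gamma_-$. Dividing the inequality by $\psi(s)$ shows that any limit of points $\bar\varphi_{s_j}\rho_j$, with $\rho_j\in O$ and $s_j\to\infty$, has a bounded backward orbit. Such a limit also has $q=0$. So $\bar\varphi_s(O)$ approaches $\Gamma_+$ uniformly.

Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ near $\Gamma_+$. Choose $s$ so large that $\bar\varphi_s(O)\subset\{\chi=1\}$, and put $\chi_+=s^{-1}\int_0^s\chi\circ\bar\varphi_t\,dt$. Then $X\chi_+=(\chi\circ\bar\varphi_s-\chi)/s\ge0$, and $\chi_+$ equals $1$ on $\Gamma_+$ and $0$ on $\Gamma_-$. Reversing time gives a function $\chi_-$. So $g_1=\chi_+-\chi_-$ satisfies $Xg_1\ge0$ and equals $\pm1$ on $\Gamma_\pm$.

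If $\rho\in\Sigma\setminus\Gamma_-$, then \eqref{eq:dich} gives $\psi(t)\le C_3+C_3e^{-c(s-t)}\psi(s)$ for $0\le t\le s$. As $\psi$ is unbounded, $\psi(s)\to\infty$, and $\bar\varphi_s\rho$ approaches $\Gamma_+$ as before. Hence every invariant probability measure on $\Sigma$ is carried by $\Gamma_+\cup\Gamma_-$. By \eqref{eq:decay}, the function $a=g_1X\log|\xi|$ has integral at least $c$ against every such measure.

Limits of time averages are invariant measures. So for some $s$, the average $\bar a=s^{-1}\int_0^sa\circ\bar\varphi_t\,dt$ is at least $c/2$ on $\Sigma$. With $g_0=\int_0^s(1-t/s)\,a\circ\bar\varphi_t\,dt$ we have $a+Xg_0=\bar a$, and therefore $XG=(Xg_1)\log|\xi|+\bar a\ge\bar a$. Multiply $G$ by $4/c$. The lower bound is then continuous on $S^*\M$ and at least $2$ on $\Sigma$, so it exceeds $1-Cq^2$ there for large $C$.
\end{proof}

\subsection*{A uniform estimate}

In the rest of this appendix, $\|u\|$ is the $L^2$ norm of a function and $\|u\|_r$ is its $H^r$ norm. The class of pseudodifferential operators of order $l$ is denoted by $\Psi^l$. Extend $G$ smoothly to $|\xi|<1$ and fix $s>0$. Constants other than $C_0$ below may depend on $s$ and $V$.

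We use the following facts from the calculus with variable order \cite[Appendix]{FRS}, \cite{FS}. There is an elliptic operator $Q$ with principal symbol $e^{sG}$ that is invertible on smooth functions and on distributions. For $\Theta\in\Psi^l$, the operator
\[
\Theta^\flat=Q\Theta Q^{-1}-\Theta
\]
has order $l-1+\delta$ for every $\delta>0$, with bounds that depend on finitely many symbol seminorms of $\Theta$. Moreover, $V^\flat$ has symbol $-sXG$, up to order $-1+\delta$.

The sharp G\aa rding inequality \cite[Theorem 18.1.14]{Ho} states that an operator of order $l$ with nonnegative symbol has real part at least $-C\|u\|^2_{(l-1)/2}$. With Lemma \ref{lem:escape}, it gives
\begin{equation}\label{eq:garding}
\re\langle V^\flat u,u\rangle\le-s\|u\|^2+C\|Vu\|_{-1}^2+C\|u\|_{-1/4}^2 .
\end{equation}

Put $\nu=1/\lambda$, so that $h\le\mu_0\nu$. Split $T=T^++\mu T^-$ as in \eqref{eq:kernel}. Since $T1=1$,
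\[
L/\lambda=\nu S+B,\qquad Sf=\frac{T^+f-fT^+1}{h^2},\qquad Bf=\frac{T^-f-fT^-1}{h}.
\]
In a chart, $T^\pm$ has symbol $a^\pm(x,h\xi)$, where $a^\pm$ is smooth in $x$ and Schwartz in its second argument, with uniform bounds. The off-diagonal part is smoothing and $O(h^N)$ for every $N$. By parity and \eqref{eq:LL}, $\partial_\xi a^+(x,0)=O(h)$ and $\partial_\xi a^-(x,0)=iV(x)+O(h)$, in $C^\infty$. The symbols of $S$ and $B$ are $(a^+(x,h\xi)-a^+(x,0))/h^2$ and $(a^-(x,h\xi)-a^-(x,0))/h$. Taylor's formula for $h|\xi|\le1$, and rapid decay for $h|\xi|\ge1$, show that the following families are bounded:
\begin{equation}\label{eq:orders}
h^\theta S\ \text{in }\Psi^{2-\theta}\quad(0\le\theta\le2),\qquad
h^\theta B\ \text{in }\Psi^{1-\theta},\quad h^{-\theta}(B-V)\ \text{in }\Psi^{1+\theta}\quad(0\le\theta\le1).
\end{equation}

Let $M=Q(L/\lambda)Q^{-1}=L/\lambda+\nu S^\flat+B^\flat$.

\begin{lemma}\label{lem:fred}
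There is a constant $C_0$, independent of $s$, such that for $z$ in any compact subset of $\{\re z>C_0-s\}$ and all sufficiently small $\nu$,
\begin{equation}\label{eq:fred}
\|u\|\le C\|(M-z)u\|+C\|u\|_{-1/4}\qquad(u\in L^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $e\ge0$ be defined by $e^2=\|u\|^2+\frac1{2\eps}\iint T(x,y)|u(x)-u(y)|^2\,dx\,dy$. Expanding the square and using \eqref{eq:Tstar},
\begin{equation}\label{eq:e1}
\re\langle(L/\lambda)u,u\rangle\le-\nu e^2+C_0\|u\|^2 .
\end{equation}
Let $u'$ be a smooth local average of $u$ over balls of radius $ch$, and let $u''=u-u'$. On such balls $T(x,y)\ge ch^{-d}$, so the Cauchy--Schwarz inequality gives
\[
\|u'\|_1+h^{-1}\|u''\|\le Ce,\qquad \|u'\|+\|u''\|\le C\|u\| .
\]

By \eqref{eq:orders}, the operators $S^\flat$, $h^{1/2}S^\flat$ and $h^{3/2}S^\flat$ are uniformly of order $3/2$, $1$ and $0$, respectively. Hence
\begin{equation}\label{eq:e2}
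\begin{aligned}
|\langle S^\flat u,u\rangle|&\le C\big(\|u'\|_{3/4}^2+h^{-1/2}\|u'\|_1\|u''\|+h^{-3/2}\|u''\|^2\big)\\
&\le C\big(e^{3/2}\|u\|^{1/2}+h^{1/2}e^2\big)\le\tfrac14e^2+C\|u\|^2 .
\end{aligned}
\end{equation}
Likewise, $h^{1/4}B^\flat$ is uniformly of order $0$ and $h^{-3/4}(B-V)^\flat$ is uniformly of order $1$. So
\begin{equation}\label{eq:e3}
\langle B^\flat u,u\rangle=\langle V^\flat u',u'\rangle+O(h^{3/4}e\|u\|).
\end{equation}

To apply \eqref{eq:garding} to $u'$, we need a bound on $Vu'$. By \eqref{eq:orders},
\[
\|Vu'-Bu\|_{-1}\le Che,\qquad \|(S+S^\flat)u\|_{-1}\le Ce,\qquad \|B^\flat u\|_{-1}\le C\|u\|_{-1/4}.
\]
Since $B=M-\nu(S+S^\flat)-B^\flat$, we get
\[
\|Vu'\|_{-1}+\|u'\|_{-1/4}\le C\|(M-z)u\|+C\|u\|_{-1/4}+C\nu e .
\]
Also $\|u'\|^2=\|u\|^2+O(he\|u\|)$. Because $h\le\mu_0\nu$, we have $Ch^{3/4}e\|u\|\le\frac14\nu e^2+C'h^{1/2}\|u\|^2$. Combining these bounds with \eqref{eq:garding} and \eqref{eq:e1}--\eqref{eq:e3},
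\[
\re\langle(M-z)u,u\rangle\le-\big(\tfrac12-C\nu\big)\nu e^2-\big(\re z+s-C_0-o(1)\big)\|u\|^2+C\|(M-z)u\|^2+C\|u\|_{-1/4}^2 .
\]
For small $\nu$ the first term on the right is nonpositive, and \eqref{eq:fred} follows.
\end{proof}

\subsection*{Passage to the limit}

Choose $s$ so that $\overline\Omega$ lies in the half-plane $\re z>C_0-s$. Let $M_0=V+V^\flat$, with its maximal domain in $L^2$. By Friedrichs' lemma for operators of order one, smooth functions form a core for $M_0$, and likewise for its adjoint. By \eqref{eq:orders}, $M\phi\to M_0\phi$ and $M^*\phi\to M_0^*\phi$ for smooth $\phi$.

Hence \eqref{eq:fred} holds for $M_0$, and $M_0-z$ has closed range and finite-dimensional kernel throughout the half-plane. By \eqref{eq:garding}, the real parts of $M_0$ and $M_0^*$ are bounded above, so $M_0-z$ is invertible for large $\re z$. The index is constant, so it is zero. By the analytic Fredholm theorem, $(z-M_0)^{-1}$ is meromorphic in the half-plane, with poles of finite rank. For large $\re z$ and smooth $f$, we have $Q^{-1}(z-M_0)^{-1}Qf=\int_0^\infty e^{-zt}f\circ\varphi_t\,dt$. Thus the eigenvalues of $M_0$ in the half-plane are the resonances, with the same multiplicities.

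The operator $M$ has the same eigenvalues and multiplicities in $\Omega$ as $L/\lambda$, since $T$ is smoothing. We compare $M$ with $M_0$ through the following property.

\smallskip
\emph{($*$) Suppose that $u_\eps$ is bounded in $L^2$, $z_\eps\to z\in\overline\Omega$, and $(M-z_\eps)u_\eps\to g$ in $L^2$. Then a subsequence of $u_\eps$ converges in $L^2$ to a solution of $(M_0-z)u=g$.}
\smallskip

Indeed, a subsequence converges weakly in $L^2$ and strongly in $H^{-1/4}$ to some $u$. Testing against smooth functions shows that $(M_0-z)u=g$. Now apply \eqref{eq:fred} to $u_\eps-\phi$, where $\phi$ is smooth and arbitrarily close to $u$ in the graph norm of $M_0$. This gives convergence in $L^2$.

By ($*$), $M-z$ is eventually bounded below, uniformly for $z\in\partial\Omega$. It is a nonzero scalar plus a compact operator, so it is invertible. By ($*$) again, the resolvents converge strongly on $\partial\Omega$. The Riesz projections $\Pi_\eps$ of $M$ for $\Omega$ therefore converge strongly to the projection $\Pi_0$ of $M_0$. If $r$ is the rank of $\Pi_0$, then eventually $\Pi_\eps$ has rank at least $r$.

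Suppose that the rank exceeds $r$ along a sequence. By Schur triangularization, the range of $\Pi_\eps$ contains orthonormal vectors $f_1,\dots,f_{r+1}$ with $(M-z_j)f_j\in\operatorname{span}(f_1,\dots,f_{j-1})$ and $z_j\in\Omega$. The coefficients are bounded, because $M\Pi_\eps=\frac1{2\pi i}\oint z(z-M)^{-1}dz$ is bounded. Applying ($*$) to $f_1,f_2,\dots$ in turn, we obtain $r+1$ orthonormal vectors in the range of $\Pi_0$. This contradiction proves Theorem \ref{thm:spec}. \qed

\section{Proof of the finite sample results}

Put $\eta=\sqrt{\log n/(nh^d)}$ and $\sigma=\eta/h$. Extend $P$ to a Markov operator on $\M$ by
\[
T_ng(x)=\frac{\sum_jk(x,X_j)d_j^{-\alpha}g(X_j)}{\sum_jk(x,X_j)d_j^{-\alpha}},
\]
and write $L_n=(T_n-I)/\eps$ for the corresponding extension. The operators $T_n$ and $P$ have the same nonzero eigenvalues, with the same multiplicities.

If $|\psi(y)|\le Ch^{-d}\langle(y-x)/h\rangle^{-d-1}$, Bernstein's inequality gives $|\frac1n\sum_j\psi(X_j)-\int\psi p|\le C'\eta$, with a failure probability below any prescribed power of $1/n$. The functions $\psi$ needed below depend on $x,z\in\M$ with Lipschitz constants polynomial in $n$. A union bound over a net therefore gives, with probability at least $1-n^{-2}$, the following statements for all $x,z$.
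\begin{enumerate}
\item[(i)] Every ball of radius $h$ contains at most $Cnh^d$ nodes.
\item[(ii)] The coefficient of $g(X_j)$ in $T_ng(x)$ is $(1+O(\eta))\,T(x,X_j)/(np(X_j))$.
\item[(iii)] The moments of $(y-x)/h$ up to order $6$ under $T_n(x,\cdot)$ and $T(x,\cdot)$ differ by $O(\eta)$.
\item[(iv)] The kernel of $(T_n-T)T$ at $(x,z)$ is $O\big(\eta h^{-d}\langle(z-x)/h\rangle^{-d-2}\big)$.
\end{enumerate}
For (iv), take $\psi(y)=h^d\langle(z-x)/h\rangle^{d+2}T(x,y)T(y,z)/p(y)$ and use (ii). The operator $(T_n-T)T$ annihilates constants. So (i), (ii) and (iv) imply
\begin{equation}\label{eq:nys}
\|(T_n-T)T\|+\|(T_n-T)T_n\|\le C\eta,\qquad \|(T_n-T)Tf\|_\infty\le C\eta h\|\nabla f\|_\infty .
\end{equation}

\paragraph{Part (a).} Extend a smooth function $f$ to be constant along the normals near $\M$, and expand $f(y)-f(x)$ to order five in $y-x$. By (iii) and $h\sqrt\lambda\le1$,
\[
|(L_n-L)f|\le C\sigma[f]_5+C\eps^2\|f\|_{C^6}\le C\sigma[f]_5+C\beta^2\|f\|_{6,\lambda}.
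\]
In view of \eqref{eq:Efine}, Lemma \ref{lem:stab} applies to $L_n$ with $b=C(\beta+\sigma)$.

Let $\tau=1/\lambda$ and $\theta=\sqrt{\lambda\eps}$. Fix $g$ with $|g|\le1$, and put $f=T_ng$. A Poisson law of mean $\tau/\eps$ is within $C\theta$ of its shift by one, in total variation. Applying this twice, and then \eqref{eq:nys}, gives
\[
e^{\tau L_n}g=e^{\tau L_n}Tf+O(\theta+\eta).
\]
Next, $e^{sL}f=H_sf+W_sf$. For $s\le\tau$, \eqref{eq:gauss} gives $\|\nabla H_sf\|_\infty\le Cs^{-1/2}$, and Lemma \ref{lem:short} gives $\|W_s\|\le Chs^{-1/2}$. By Duhamel's formula and \eqref{eq:nys},
\[
\|(e^{\tau L_n}-e^{\tau L})Tf\|_\infty\le\frac1\eps\int_0^\tau\|(T_n-T)Te^{sL}f\|_\infty\,ds\le C\sigma\sqrt\tau .
\]
The Poisson shift and Lemma \ref{lem:short} also give $e^{\tau L}Tf=H_\tau f+O(\theta)$. Since $\eta\le\sigma\sqrt\tau$, we have shown that $e^{\tau L_n}g=H_\tau f+O(\theta+\sigma\sqrt\tau)$. Apply $e^{(t-\tau)L_n}$, and use Lemma \ref{lem:stab} for the function $H_\tau f$:
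\begin{equation}\label{eq:almost}
e^{tL_n}g=H_tT_ng+O\big(\theta+(\beta+\sigma)\sqrt t\big).
\end{equation}

Finally, by \eqref{eq:Tstar}, \eqref{eq:gauss} and the rapid decay of $T(y,z)$,
\[
\Big|\int H_\tau(x,y)T(y,z)\,dy-H_\tau(x,z)\Big|\le C\theta\,\tau^{-d/2}\big\langle(z-\varphi_1x)/\sqrt\tau\big\rangle^{-d-1}.
\]
By (i), the average of the right side over $z=X_1,\dots,X_n$ is $O(\theta)$. With (ii), this gives
\[
H_\tau T_ng(x)=\sum_j\frac{H_\tau(x,X_j)}{np(X_j)}\,g(X_j)+O(\theta+\eta).
\]
Apply $H_{t-\tau}$, insert the result into \eqref{eq:almost}, and take the supremum over $g$. This proves (a).

\paragraph{Part (b).} Let $\zeta=1+\lambda\eps z$ with $z\in\partial\Omega$. By Appendix \ref{app:spec}, $Q(\zeta-T)^{-1}Q^{-1}$ has norm $O(1/(\lambda\eps))$ on $L^2$. Between any two Sobolev spaces, the norm of $T$ is at most a power of $1/h$. The identity
\[
(\zeta-T)^{-1}=\zeta^{-1}+\zeta^{-2}T+\zeta^{-2}T(\zeta-T)^{-1}T
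\]
therefore gives $\|(\zeta-T)^{-1}\|\le h^{-N_1}$ on $C(\M)$, for some $N_1$. For $0\le a\le1$, put $T^{(a)}=T+a(T_n-T)$. Following Anselone \cite{An}, write
\[
\big(I+(\zeta-T)^{-1}T^{(a)}\big)\big(\zeta-T^{(a)}\big)=\zeta-(\zeta-T)^{-1}\big(T^{(a)}-T\big)T^{(a)} .
\]
By \eqref{eq:nys}, the last term has norm at most $C\eta h^{-N_1}$. This tends to $0$ if $n\ge\eps^{-N}$ with $N$ large. So $\zeta-T^{(a)}$ is injective, and it is invertible because $T^{(a)}$ is compact. The Riesz projection of $T^{(a)}$ for the disc $1+\lambda\eps\Omega$ is thus norm continuous in $a$. Its rank is the same at $a=0$ and $a=1$, and Theorem \ref{thm:spec} completes the proof. \qed

\end{document}
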